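# Conductivity-independent estimates in optimal control with nonlocal radiation: smooth gray cavities versus cavities with an edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control-to-state operator of stationary conductive-radiative heat transfer with nonnegative sources, constant ambient temperature and one cavity with connected wall. If the wall is of class $C^{1,\alpha}$ and its emissivity stays away from $0$ and $1$, then all derivatives of this operator satisfy pointwise relative bounds that are independent of the conductivity and of the source. These bounds fail if the wall has an edge with opening angle less than $\pi$, and also for a certain convex $C^1$ cavity. In these cases, every continuous nondecreasing map from a box of heater powers to sensor temperatures above the ambient one can be approximated by choosing the heaters and the conductivity of the solid, whose contrast is not restricted. For tracking problems with finitely many heaters and sensors, second-order sufficient conditions therefore give a conductivity-independent radius of optimality in the first case, but not in the second.

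**Mathematics Subject Classification.** 49K20, 49K40, 35J65, 80M50.

**Keywords and phrases.** Optimal control, nonlocal radiation, sensitivity, second-order sufficient conditions, universal approximation.

## 1. Introduction

This paper deals with the response of a high-temperature furnace to changes of its heat sources. The model comes from the sublimation growth of crystals, where an opaque crucible $\Omega_{\rm s}$ surrounds a transparent, gas-filled cavity $\Omega_{\rm g}$. Such an apparatus combines good conductors, insulation and gas. Its conductivity $\kappa$ varies over several orders of magnitude, so it is natural to ask for estimates that do not depend on $\kappa$.

For a source $u\ge0$ supported in $\Omega_{\rm s}$, the temperature $y=S(u)$ solves

$$
\begin{aligned}
-\operatorname{div}(\kappa\nabla y)&=u &&\text{in }\Omega_{\rm s}\cup\Omega_{\rm g},\\
\kappa_{\rm g}(\partial_n y)_{\rm g}-\kappa_{\rm s}(\partial_n y)_{\rm s}&=G\sigma y^4&&\text{on }\Gamma_{\rm r},\\
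\kappa_{\rm s}\partial_n y+\varepsilon\sigma y^4&=\varepsilon\sigma\vartheta^4&&\text{on }\Gamma_0 .
\end{aligned}\tag{1.1}
$$

Here $\Gamma_{\rm r}$ is the wall of the cavity, $\Gamma_0$ is the outer boundary, and $n$ points out of the solid. Moreover, $\varepsilon$ is the emissivity, $\sigma$ the Stefan–Boltzmann constant and $\vartheta$ the ambient temperature. The nonlocal operator $G$ describes the radiation across the cavity.

Optimal control of (1.1) was introduced by Meyer, Philip and Tröltzsch [10]. Meyer [9] proved second-order sufficient conditions for measurable $\kappa$ and piecewise $C^{1,\alpha}$ walls. His proof rests on maximum norm estimates for $S'$ and $S''$ ([9], Lem. 4.1 and Th. 4.2), obtained from the Fredholm alternative under an eigenvalue assumption. Meyer and Yousept [11] added state constraints. Druet *et al.* [4] solved the linearized equation without an eigenvalue assumption, and Casas and Tröltzsch [2] showed how to avoid the two-norm discrepancy in problems of this type. In these works the coefficients are fixed, and the constants may depend on them.

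We ask how far this dependence can be removed. Since $S(u)$ itself has no bound independent of $\kappa$, the appropriate estimate is a relative one:

$$
|h|\le u\quad\Longrightarrow\quad |S'(u)h|\le C\,S(u).\tag{1.2}
$$

For $G=0$, the maximum principle gives (1.2) with $C=1$. With the nonlocal term, the walls admitted in [9] show two opposite kinds of behavior.

- If $\Gamma_{\rm r}$ is of class $C^{1,\alpha}$, and either $\operatorname{ess\,sup}\varepsilon<1$ on $\Gamma_{\rm r}$ or the cavity is uniformly convex, then (1.2) holds for derivatives of every order. The constants depend only on the order, the wall and its emissivity (Theorem 4.1).
- If $\Gamma_{\rm r}$ has an edge with opening angle less than $\pi$, as a cylindrical cavity does, then (1.2) fails for every $C$. In fact, suitable conductivities of the solid and suitable heaters approximately produce *any* continuous nondecreasing response above $\vartheta$ (Theorem 4.2). The same happens for a convex $C^1$ cavity, so $C^{1,\alpha}$ cannot be weakened to $C^1$.

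We apply both results to a problem with $d$ heaters $u_1,\dots,u_d\ge0$ and $n$ sensors $O_1,\dots,O_n\subset\Omega_{\rm s}$:

$$
\text{(P)}\quad\begin{cases}
\text{minimize}& j(a):=\tfrac12|F(a)-z|^2+\tfrac\nu2|a|^2\\[1mm]
\text{subject to}& F_l(a)=\dfrac1{|O_l|}\displaystyle\int_{O_l}S(a_1u_1+\dots+a_du_d)\,{\rm d}x,\quad l=1,\dots,n,\\[2mm]
\text{and}& a\in Q:=[1,2]^d .
\end{cases}
$$

For the first kind of wall, second-order sufficient conditions give optimality within a radius that is independent of $\kappa$. For the second kind, no such radius exists (Theorem 4.3).

Edges are already known to affect the radiation operator: Druet and Philip [5] proved that the view factor operator is not compact on polyhedral walls. The results closest to Theorem 4.2 concern finite networks. Scellier and Mishra [13] prove universal approximation for circuits with ideal diodes and amplifiers, and Lipka-Bartosik *et al.* [8] do so for thermodynamic networks with negative differential conductance. Limits of circuits with monotone resistors are discussed in [15]. Equation (1.1) provides neither diodes nor amplifiers nor negative differential conductance, and all radiating parts share one prescribed cavity. To our knowledge, neither Theorem 4.1 nor Theorem 4.2 was known.

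Several ideas are borrowed. Weak coupling of successive stages of a circuit is used in [13]. Our approximation of monotone functions follows the grid constructions for monotone neural networks [3, 12]. Thin conductors of high contrast are a standard tool in homogenization, see [1]. The proof of Theorem 4.1 uses an interpolation in the manner of Hedberg [6] and Doeblin's classical splitting of a Markov kernel.

Sections 2 and 3 fix the setting and collect properties of the state equation. The main results are stated in Section 4. Section 5 provides auxiliary results for the two main proofs, which occupy Sections 6 and 7.

## 2. The mathematical setting

The following hypotheses are in force throughout.

**Assumption 1.** The sets $\Omega\subset\mathbb R^3$ and $\Omega_{\rm g}$ are bounded Lipschitz domains with $\overline\Omega_{\rm g}\subset\Omega$. The wall $\Gamma_{\rm r}=\partial\Omega_{\rm g}$ and the solid $\Omega_{\rm s}=\Omega\setminus\overline\Omega_{\rm g}$ are connected, and $\Gamma_0=\partial\Omega$. Either $\Gamma_{\rm r}$ is piecewise $C^{1,\alpha}$ for some $\alpha>0$, or $\Omega_{\rm g}$ is convex. The emissivity is measurable with $0<\varepsilon_{\min}\le\varepsilon\le1$, and $\vartheta>0$ is a constant.

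**Assumption 2.** In (P), the sensors are pairwise disjoint closed cubes in $\Omega_{\rm s}$, the heaters are nonnegative functions in $L^2(\Omega_{\rm s})$, $z\in\mathbb R^n$, and $\nu>0$.

A *conductivity* is a function in $L^\infty$ with positive essential infimum. Dividing $\kappa$ and $u$ by $\sigma$, we may take $\sigma=1$.

**Notation.** We put $V^\infty=H^1(\Omega)\cap L^\infty(\Omega)$ and ${\rm d}\mu=\varepsilon\,{\rm d}s$ on $\Gamma_{\rm r}\cup\Gamma_0$. Surface integrals refer to $\mu$ unless ${\rm d}s$ is written. An integral without a domain extends over $\Gamma_{\rm r}$, and $\|f\|_1=\int|f|$. Traces are not marked, and inequalities between functions hold almost everywhere. The letters $c$ and $C$ denote generic positive constants.

## 3. The semilinear state equation

Let $K$ be the integral operator on $\Gamma_{\rm r}$ whose kernel with respect to ${\rm d}s$ is

$$
\omega(x,z)=\Xi(x,z)\,\frac{|n(x)\cdot(z-x)|\;|n(z)\cdot(z-x)|}{\pi|x-z|^4}.
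$$

Here $\Xi(x,z)=1$ if the open segment from $x$ to $z$ lies in $\Omega_{\rm g}$, and $\Xi(x,z)=0$ otherwise. The kernel is symmetric, and $K1=1$, see [7, 14]. For a convex cavity this identity follows directly, since $\pi\omega(x,z)\,{\rm d}s_z$ is the cosine-weighted solid angle at $x$.

The radiation operator is $G=(I-K)(I-(1-\varepsilon)K)^{-1}\varepsilon$. Equivalently,

$$
G=\varepsilon(I-\mathcal K),\qquad \mathcal K=\sum_{m\ge0}K\big((1-\varepsilon)K\big)^m\varepsilon .
$$

With respect to $\mu$, the operator $\mathcal K$ has a symmetric kernel $k\ge\omega$, and $\mathcal K1=1$. Hence

$$
\langle Gf,v\rangle=\int(f-\mathcal Kf)v=\frac12\iint k(x,z)\big(f(x)-f(z)\big)\big(v(x)-v(z)\big).\tag{3.1}
$$

This form is symmetric and bounded by $2\|f\|_1\|v\|_\infty$. It is nonnegative if $f$ and $v$ are nondecreasing functions of the same function.

**Lemma 3.1.** *If $\omega\le C|x-z|^{-\beta}$ with $\beta\ge0$, then $k\le C'|x-z|^{-\beta}$. In particular, $k\le C|x-z|^{-2}$ always holds.*

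*Proof.* Let $\omega_m$ be the kernel of $K^m$. A path of $m$ steps from $x$ to $z$ has a step of length at least $|x-z|/m$. We estimate the corresponding factor and integrate the others using $K1=1$. This gives $\omega_m\le Cm^{1+\beta}|x-z|^{-\beta}$. Finally, $k\le\sum_{m\ge1}(1-\varepsilon_{\min})^{m-1}\omega_m$. □

**Definition 3.2.** The wall is *regular* if there are $c_0,c_1>0$ and $\alpha\in(0,\frac12]$ with

$$
c_0\le k(x,z)\le c_1|x-z|^{2\alpha-2}.\tag{3.2}
$$

A point of $\Gamma_{\rm r}$ is *singular* if there are Cartesian coordinates centered at it with the following property. Locally, $\Omega_{\rm g}=\{x_3>g(x')\}$ with $g$ Lipschitz, and the *discs*

$$
P^\pm_\rho=\{(x',g(x')):|x'\mp(2\rho,0)|\le\rho\}
$$

satisfy

$$
\int_{P_\rho^+}\int_{P_\rho^-}\omega\,{\rm d}s\,{\rm d}s\ge\rho^{2+o(1)}\qquad\text{as }\rho\downarrow0 .\tag{3.3}
$$

The wall is *singular* if it has infinitely many singular points.

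By an *edge* we mean a curve along which two faces of $\Gamma_{\rm r}$, both $C^1$ up to the curve, meet at an angle in $(0,\pi)$, measured in the gas. We call the cavity *uniformly convex* if it is convex and $|n(x)\cdot(z-x)|\ge c|x-z|^2$ on $\Gamma_{\rm r}$.

**Lemma 3.3.**

(i) *A $C^{1,\alpha}$ wall is regular if $\varepsilon_{\max}:=\operatorname{ess\,sup}_{\Gamma_{\rm r}}\varepsilon<1$ or if the cavity is uniformly convex.*

(ii) *A wall with an edge is singular.*

(iii) *There is a convex cavity with a singular wall of class $C^1$.*

*Proof.* (i) We may assume $\alpha\le\frac12$. The upper bound follows from $|n(x)\cdot(z-x)|\le C|x-z|^{1+\alpha}$ and Lemma 3.1. In a uniformly convex cavity, $k\ge\omega\ge c$.

Now let $\varepsilon_{\max}<1$ and $x\in\Gamma_{\rm r}$. By Sard's theorem for the radial projection from $x$, some segment in $\Omega_{\rm g}$ joins $x$ to a point $z\in\Gamma_{\rm r}$ and is transversal at both ends. Thus $\omega\ge c$ near $(x,z)$, and $\omega_2\ge c$ on $U\times U$ for an open neighborhood $U$ of $x$. Cover $\Gamma_{\rm r}$ by $m$ such neighborhoods. Since $\Gamma_{\rm r}$ is connected, $\omega_{2m}\ge c$ everywhere. It remains to note that $k\ge(1-\varepsilon_{\max})^{2m-1}\omega_{2m}$.

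(ii) At an interior point of the edge, let the $x_2$-axis be tangent to the edge and let the $x_3$-axis bisect the angle. After dilation by $1/\rho$, the wall converges to a wedge $x_3=\beta|x_1|$ with $\beta>0$, and the normals on the discs converge too. Hence, for small $\rho$, the discs see each other and $\omega\ge c\rho^{-2}$ on $P_\rho^+\times P_\rho^-$.

(iii) Take a convex $C^1$ domain that coincides near the origin with $\{x_3>g(|x_1|)\}$, where $g(s)=s/\log(1/s)$. For $x\in P^+_\rho$ and $z\in P^-_\rho$, the inequality $g(x_1)\le x_1g'(x_1)$ gives

$$
(-g'(x_1),0,1)\cdot(z-x)\ge g'(x_1)|z_1|\ge\rho/\log(1/\rho).
$$

By symmetry, $\omega\ge c\rho^{-2}\log^{-2}(1/\rho)$ on $P_\rho^+\times P_\rho^-$. This applies at every point $(0,x_2,0)$ with $|x_2|$ small. □

We next introduce a local auxiliary problem. For $D\in L^\infty(\Gamma_{\rm r}\cup\Gamma_0)$ with positive infimum, let

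$$
b[w,v]=\int_\Omega\kappa\nabla w\cdot\nabla v+\int_{\Gamma_{\rm r}\cup\Gamma_0}Dwv .
$$

Define $Bf\in H^1(\Omega)$ by $b[Bf,v]=\int fv$ for all $v\in H^1(\Omega)$, and put

$$
Mf=D\,Bf|_{\Gamma_{\rm r}},\qquad \varphi=BD,\qquad\psi=1-\varphi .
$$

The operator $B$ is symmetric and preserves positivity. Since $b[\psi,v]=\int_{\Gamma_0}Dv$, we have $0\le\varphi,\psi\le1$ and $\psi\not\equiv0$. Symmetry gives

$$
\int Mf=\int\varphi f ,\tag{3.4}
$$

so $M$ extends to a positive contraction of $L^1(\Gamma_{\rm r})$.

**Lemma 3.4.** *We have $\psi>0$ on $\Gamma_{\rm r}$. If $w\in H^1(\Omega)$ satisfies $b[w,v]\le\int\mathcal K(Dw)v$ for all $0\le v\in H^1(\Omega)$, then $w\le0$.*

*Proof.* Testing the equation for $\psi$ with $1/(\psi+t)$ gives

$$
\int_\Omega\kappa|\nabla\log(\psi+t)|^2\le\int_{\Gamma_{\rm r}\cup\Gamma_0}D .
$$

As $\psi\not\equiv0$, Poincaré's inequality bounds $\log(\psi+t)$ in $H^1(\Omega)$ for $t\downarrow0$. The trace theorem yields the first claim.

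Put $X=Dw^+$. Then $w\le B\mathcal KX$, hence $X\le M\mathcal KX$. By (3.4), $\int X\le\int X-\int\psi\,\mathcal KX$. Therefore $\mathcal KX=0$ and $w\le0$. □

The weak form of (1.1) is

$$
\int_\Omega\kappa\nabla y\cdot\nabla v+\langle Gy^4,v\rangle+\int_{\Gamma_0}(y^4-\vartheta^4)v=\int_{\Omega_{\rm s}}uv\qquad\forall v\in H^1(\Omega).\tag{3.5}
$$

The next theorem is essentially known [4, 7, 9, 10]. We indicate the proof in order to cover all walls in Assumption 1.

**Theorem 3.5.** *For $0\le u\in L^2(\Omega_{\rm s})$, equation (3.5) has exactly one nonnegative solution $y=S(u)\in V^\infty$. It satisfies*

$$
\vartheta\le y\le\max\{\vartheta,\operatorname{ess\,sup}_{\{u>0\}}y\}.\tag{3.6}
$$

*The operator $S$ preserves order. Near every such $u$, it extends to a $C^\infty$ map from $L^2(\Omega_{\rm s})$ to $V^\infty$.*

*Proof.* Replace $y^4$ by its affine $C^1$ extension outside an interval $[\vartheta,R]$. By (3.1), the nonlocal term is nonnegative for the test functions $y-\vartheta$, $\min\{y-\vartheta,0\}$ and $(y-t)^+$, $t\ge\vartheta$. The first gives the a priori bound needed for the Leray–Schauder theorem. The other two give (3.6) and, by Stampacchia's method, an $L^\infty$ bound independent of $R$. This proves existence, and the same tests give (3.6) for every nonnegative solution.

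Comparison and uniqueness follow from Lemma 3.4, applied to the difference of two states $y,\tilde y$ with $D=(y+\tilde y)(y^2+\tilde y^2)$. For $D=4y^3$, the lemma shows that the linearized equation is injective. It is therefore uniquely solvable by the Fredholm alternative. The implicit function theorem now applies in $V^\infty$, as in [9], Th. 4.2. □

## 4. Uniform estimates and second-order sufficient conditions

We begin with regular walls. The proof of the first theorem is given in Section 6.

**Theorem 4.1.** *Let the wall be regular. For every $m\ge1$ there is a constant $C_m$, depending only on $m$, $\Gamma_{\rm r}$ and $\varepsilon|_{\Gamma_{\rm r}}$, such that*

$$
\big|S^{(m)}(u)[h_1,\dots,h_m]\big|\le C_m\,S(u)\quad\text{in }\Omega
$$

*for every conductivity $\kappa$, every $0\le u\in L^2(\Omega_{\rm s})$ and all $h_i$ with $|h_i|\le u$. In particular,*

$$
S(\lambda u)\le\lambda^{C_1}S(u)\qquad\text{for }\lambda\ge1.\tag{4.1}
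$$

Let $\mathcal M$ be the set of continuous maps $Q\to[\vartheta,\infty)^n$ whose components are nondecreasing in each variable. By Theorem 3.5, the map $F$ in (P) always belongs to $\mathcal M$. For singular walls, the maps $F$ are dense in $\mathcal M$, as we prove in Section 7.

**Theorem 4.2.** *Let the wall be singular. Let $\varepsilon$, $\vartheta$, the sensors and the conductivity $\kappa_{\rm g}$ of the gas be prescribed. For every $f\in\mathcal M$ and $\gamma>0$ there are a conductivity $\kappa_{\rm s}$ of the solid and heaters $0\le u_1,\dots,u_d\in L^\infty(\Omega_{\rm s})$ such that*

$$
\max_{a\in Q}|F(a)-f(a)|\le\gamma,\qquad\sum_{i=1}^d\|u_i\|_{L^1(\Omega_{\rm s})}\le\gamma .
$$

For a singular wall, (4.1) thus fails for every exponent. The maps $F$ have no common modulus of continuity, even if their values are confined to a fixed interval.

We turn to (P). Let $\bar a\in Q$ be *stationary*, that is, $j'(\bar a)(a-\bar a)\ge0$ for all $a\in Q$. For $\tau>0$, the critical cone $C_\tau(\bar a)$ consists of all $h\in\mathbb R^d$ with

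$$
h_i=0\ \text{ if }|\partial_ij(\bar a)|\ge\tau,\qquad h_i\ge0\ \text{ if }\bar a_i=1,\qquad h_i\le0\ \text{ if }\bar a_i=2 .
$$

The counterpart of the second-order condition in [9] is

$$
\text{(SSC)}\qquad j''(\bar a)h^2\ge\delta|h|^2\quad\text{for all }h\in C_\tau(\bar a).
$$

**Theorem 4.3.**

(i) *Let the wall be regular and let $\delta,\tau,R>0$. There is $\bar r>0$, depending only on these numbers, $d$, $\Gamma_{\rm r}$ and $\varepsilon|_{\Gamma_{\rm r}}$, with the following property. If a stationary point $\bar a$ satisfies (SSC) and $\nu,|z|,|F(\bar a)|\le R$, then*

$$
j(a)\ge j(\bar a)+\tfrac\delta4|a-\bar a|^2\qquad\text{for all }a\in Q\text{ with }|a-\bar a|\le\bar r .
$$

(ii) *Let the wall be singular, let $\kappa_{\rm g}$ be prescribed, and let $d=n=1$ and $z=\vartheta+3$. For every $r>0$ there are $\kappa_{\rm s}$, a heater, $\nu\in[1,2]$ and $\bar a\in(1,2)$ such that $F\le\vartheta+4$ on $Q$,*

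$$
j'(\bar a)=0,\qquad j''(\bar a)\ge1,
$$

*and yet $j(a)<j(\bar a)$ for some $a\in Q$ with $|a-\bar a|\le r$.*

*Proof.* (i) Write $u(a)=\sum_ia_iu_i$. On $Q$ we have $u_i\le u(a)\le2u(\bar a)$. Theorem 4.1 therefore bounds $j''$ and $j'''$ on $Q$ by a constant $C$ with the stated dependence.

Split $h=a-\bar a$ as $h'+h''$, where $h''$ contains the components with $|\partial_ij(\bar a)|\ge\tau$. Then $h'\in C_\tau(\bar a)$ and $j'(\bar a)h\ge\tau|h''|$. Moreover,

$$
j''(\bar a)h^2\ge\delta|h|^2-(\delta+3C)|h|\,|h''|.
$$

Taylor's formula gives

$$
j(a)-j(\bar a)\ge\Big(\frac\delta2-\frac C6|h|\Big)|h|^2+\Big(\tau-\frac{\delta+3C}2|h|\Big)|h''| ,
$$

which proves the claim.

(ii) Assume $r<1/100$. Let $f$ take the values $\vartheta+1$, $\vartheta+2$ and $\vartheta+3$ on

$$
[1,\tfrac32],\qquad[\tfrac32+\tfrac r4,\tfrac32+\tfrac r2],\qquad[\tfrac32+r,2],
$$

respectively, and let it be affine in between. Take $F$ from Theorem 4.2 and set

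$$
q(a)=\tfrac12(F(a)-z)^2+3t-\tfrac12t^2,\qquad t=a^2/2 .
$$

The derivative of $3t-t^2/2$ with respect to $a$ lies in $(0,4)$. For small $\gamma$, the value $q(\frac32+\frac r4)$ is thus smaller than the values of $q$ at both ends of $[\frac32,\frac32+\frac r2]$. So $q$ has an interior minimizer $\bar a$ on this interval.

Put $\bar t=\bar a^2/2$ and $\nu=3-\bar t\in[1,2]$. Up to a constant, $j=q+\frac12(t-\bar t)^2$. Hence $j'(\bar a)=0$ and $j''(\bar a)\ge\bar a^2\ge1$. Finally, for small $\gamma$,

$$
j(\tfrac32+r)-j(\bar a)\le\tfrac12\gamma^2-\tfrac12(1-\gamma)^2+4r<0 .\qquad\square
$$

## 5. Auxiliary results

### 5.1. Estimates on a regular wall

In this subsection and in Section 6, the wall is regular, and constants depend only on $\Gamma_{\rm r}$ and $\varepsilon|_{\Gamma_{\rm r}}$ unless indicated otherwise. Fix $\kappa$ and $u\ge0$, and let

$$
y=S(u),\qquad D=4y^3,\qquad E=y^4|_{\Gamma_{\rm r}},\qquad H=\mathcal KE .
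$$

Thus $H$ is the irradiation. Equation (3.5) is invariant under $(y,\vartheta,\kappa,u)\mapsto(\lambda y,\lambda\vartheta,\lambda^3\kappa,\lambda^4u)$, so we may assume $\int E=\int H=1$. Then $H\ge c_0$. The state equation reads

$$
b[y,v]=\int_{\Omega_{\rm s}}uv+\int(H+3E)v+\int_{\Gamma_0}(3y^4+\vartheta^4)v .\tag{5.1}
$$

In particular, $BH\le y$ and $MH\le4E$.

By (3.2), $\int_{|z-x|\le r}k(x,z)\le Cr^{2\alpha}$. Splitting the integral for $\mathcal Kf$ at $r^2=\|f\|_1/\|f\|_\infty$ gives

$$
\|\mathcal Kf\|_\infty\le C\|f\|_\infty^{1-\alpha}\|f\|_1^\alpha .\tag{5.2}
$$

The first lemma replaces elliptic regularity, which is not uniform in $\kappa$.

**Lemma 5.1.** *If $0\le W\in L^\infty(\Gamma_{\rm r})$ and $W\le H+\mathcal KMW$, then $W\le C(1+\|W\|_1)H$.*

*Proof.* **(i) Powers of the irradiation.** For $t>0$, let $w=B(H1_{\{H\le t\}})$, so that $0\le w\le y$. On the part of $\Gamma_{\rm r}$ where $w>t^{1/4}$, we have $Dw\ge4t$. Testing with $(w-t^{1/4})^+$ therefore gives $w\le t^{1/4}$. Hence

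$$
M(H1_{\{H\le t\}})\le4\min\{E,\,t^{1/4}E^{3/4}\}.
$$

For $\frac78\le s<1$, we integrate this against $(1-s)t^{s-2}\,{\rm d}t$ over $(0,\infty)$ and obtain

$$
M(H^s)\le4\Big(\frac{1-s}{s-3/4}+1\Big)E^s\le8E^s .\tag{5.3}
$$

Since $\mu(\{E>t\})\le1/t$, estimate (5.2) gives $\mathcal K1_{\{E>t\}}\le\min\{Ct^{-\alpha},H/t\}$. We integrate against $st^{s-1}{\rm d}t$, using the first bound for $t\le H^{1/(1-\alpha)}$ and the second otherwise. The result is $\mathcal K(E^s)\le C_sH^{(s-\alpha)/(1-\alpha)}$. Consequently, $T=\mathcal KM$ satisfies

$$
T(H^{1-\theta})\le C_\theta H^{1-\theta/(1-\alpha)}\qquad\text{for }0<\theta\le\tfrac18 .\tag{5.4}
$$

**(ii) Contraction at short range.** Fix $m$ such that $\theta:=(1-\alpha)^m/8\le\alpha^2/16$, and put $Y=MT^mH$. For every $t>0$,

$$
H\le t^\theta H^{1-\theta}+H1_{\{H>t\}},\qquad\int_{\{H>t\}}H=\int E\,\mathcal K1_{\{H>t\}}\le Ct^{-\alpha}.
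$$

To the first summand we apply (5.4) $m$ times and then (5.3). For the second we use that $M$ and $\mathcal K$ are contractions of $L^1$. This gives

$$
Y\le Ct^\theta E^{7/8}+Y_t,\qquad Y_t\ge0,\qquad\|Y_t\|_1\le Ct^{-\alpha}.
$$

For dyadic $r\le1$, choose $t=r^{-2/\alpha}$. By Hölder's inequality, (3.2) and $H\ge c_0$,

$$
\int_{r/2<|z-x|\le r}k(x,z)Y(z)\le Cr^{-2\theta/\alpha}r^{\alpha/4}H(x)^{7/8}+Cr^{2\alpha}\le Cr^{\alpha/8}H(x).
$$

Let $\mathcal K_0$ have the kernel $k1_{\{|x-z|\le r_0\}}$, and put $T_0=\mathcal K_0M$. We sum over the dyadic $r\le r_0$ and fix a sufficiently small dyadic $r_0$. Then

$$
T_0^{m+1}H\le\mathcal K_0Y\le H/2,\qquad T_0H\le4H.\tag{5.5}
$$

**(iii) Absorption.** The kernel of $\mathcal K-\mathcal K_0$ is bounded, and $H\ge c_0$. Hence $W\le C(1+\|W\|_1)H+T_0W$. Iterating this inequality and using (5.5), we find

$$
\|W/H\|_\infty\le C(1+\|W\|_1)+\tfrac12\|W/H\|_\infty .
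$$

The left side is finite, and the lemma follows. □

The function $\psi$ is the fraction of absorbed heat that reaches $\Gamma_0$ by conduction in the linearized problem. It is arbitrarily small for a well-insulated cavity, so we need an estimate proportional to it.

**Lemma 5.2.** *We have $\int(E+H)\psi\le C\int\psi$.*

*Proof.* By (5.2), there is $m_0>0$ such that $\mathcal Kf\le\frac18$ whenever $0\le f\le1$ and $\|f\|_1\le m_0$. If $\int\psi>m_0$, the claim is trivial. Otherwise put

$$
\beta=m_0^{-1/4},\qquad Z=\{x\in\Gamma_{\rm r}:y\ge\beta\},\qquad X=\int_ZE .
$$

Each of the functions $1_Z$, $\psi$ and $\beta^{-4}E1_{Z^c}$ is an admissible $f$. In particular, $H\le\beta^4/8+\mathcal K(E1_Z)$. The symmetry of $\mathcal K$ now gives

$$
\int_ZH\le\frac X4,\qquad\int H\psi\le\frac X8+\frac{\beta^4}8\int\psi .\tag{5.6}
$$

Test (3.5) with $\varphi\chi(y)$, where $\chi\ge0$ is Lipschitz and nonincreasing. The term containing $\chi'$ is nonpositive, and the source term is nonnegative. Letting $\chi$ increase to $1_{(-\infty,\beta)}$ and writing $w=\min\{y,\beta\}$, we obtain

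$$
\int_{Z^c}(H-E)\varphi\le\int_\Omega\kappa\nabla w\cdot\nabla\varphi+\int_{\Gamma_0}Dw\varphi=\int Dw\psi .
$$

The last equality is the equation for $\varphi$, tested with $w$.

By Young's inequality, $Dw\le\frac18E1_Z+C\beta^4$. Using $\int E=\int H$, $\varphi+\psi=1$ and (5.6), we conclude that

$$
\frac34X\le\int_Z(E-H)=\int_{Z^c}(H-E)\le\int H\psi+\int Dw\psi\le\frac X4+C\int\psi .
$$

Thus $X\le C\int\psi$. The lemma follows from (5.6) and $\int E\psi\le X+\beta^4\int\psi$. □

### 5.2. Conductive-radiative circuits

Consider nodes $0,\dots,N$ and symmetric coefficients $c_{ij},r_{ij}\ge0$ with zero diagonal and $c_{i0}>0$ for $i\ge1$. With $t_0=0$, we study the system

$$
\Phi_i(t):=\sum_{j=0}^N\big[c_{ij}(t_i-t_j)+r_{ij}(t_i^4-t_j^4)\big]=p_i(a),\qquad1\le i\le N.\tag{5.7}
$$

The sources are $p_i(a)=\sum_{l=1}^dp_{il}a_l$ with $p_{il}\ge0$.

Summation over $i$ shows that every nonnegative subsolution satisfies $\sum_ic_{i0}t_i\le\sum_ip_i(a)$. Hence the Jacobi iteration started at $0$ increases to a nonnegative solution $t(a)$. For nonnegative vectors $t$ and $\tilde t$, multiplication by $\operatorname{sign}(t_i-\tilde t_i)$ and summation give

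$$
\sum_ic_{i0}|t_i-\tilde t_i|\le\sum_i|\Phi_i(t)-\Phi_i(\tilde t)| .\tag{5.8}
$$

In particular, the solution is unique.

A radiating piece of the wall sends only part of its radiation to the intended partner. We allow for this loss by a parameter $\Lambda\to\infty$. A positive function of $\Lambda$ is *moderate* if it lies between $\Lambda^{-m}$ and $\Lambda^m$ for some $m$ and all large $\Lambda$.

**Definition 5.3.** A *circuit* is a family of systems (5.7) with fixed $N$, indexed by $\Lambda$, in which each of $c_{ij},r_{ij},p_{il}$ is identically zero or moderate, and

$$
r_{i0}\ge\Lambda\sum_{j\ge1}r_{ij}\qquad\text{for }i\ge1 .\tag{5.9}
$$

A function $f\in C(Q)$ is an *output* if $\lambda t_i\to f$ uniformly as $\Lambda\to\infty$, for some circuit, some node $i$ and some moderate $\lambda$. We write $\mathcal C$ for the closure of the set of outputs in $C(Q)$.

**Lemma 5.4.** *The set $\mathcal C$ is a convex cone that contains the coordinates $a_l$. If $f\in\mathcal C$, then $f^4\in\mathcal C$ and $\Psi(f)\in\mathcal C$, where $\Psi$ is the inverse of $s\mapsto s+s^4$ on $[0,\infty)$.*

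*Proof.* A single node produces $a_l$, and positive multiples of outputs are outputs. By continuity, it suffices to verify the remaining operations on outputs. Disjoint unions of circuits, with node $0$ shared, are circuits. We may therefore assume $\lambda_1t_1\to f_1$ and $\lambda_2t_2\to f_2$ in one circuit.

We attach a new node with temperature $t$ and no source. Its equation is $\Lambda^{-m'}$ times one of the following:

$$
\begin{aligned}
&\text{(a)}\quad t+\lambda_1(t-t_1)+\lambda_2(t-t_2)=0,\\
&\text{(b)}\quad ct+\Lambda t^4+(t^4-t_1^4)=0,\\
&\text{(c)}\quad t+16\lambda_1^3t^4+(t-t_1)=0 .
\end{aligned}
$$

In case (b), we also increase $r_{10}$ by $\Lambda^{1-m'}$, so that (5.9) persists.

The old temperatures still satisfy $\sum_ic_{i0}t_i\le\sum_ip_i$, and $t$ does not exceed their maximum. The old equations are thus perturbed by at most $\Lambda^{m-m'}$, with $m$ independent of $m'$ and $c$. For large $m'$, estimate (5.8) shows that the limits $f_1$ and $f_2$ are unchanged.

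In case (a), $(1+\lambda_1+\lambda_2)t\to f_1+f_2$. In case (b), we have $t\le t_1^4/c$ and

$$
c\lambda_1^4t=(\lambda_1t_1)^4-(\Lambda+1)\lambda_1^4t^4 .
$$

This tends to $f_1^4$ if $c$ is a sufficiently high power of $\Lambda$. In case (c), $2\lambda_1t=\Psi(\lambda_1t_1)\to\Psi(f_1)$. □

**Lemma 5.5.** *Every continuous nondecreasing function $Q\to[0,\infty)$ belongs to $\mathcal C$.*

*Proof.* All limits in this proof are uniform. Let $f,\tilde f\in\mathcal C$. As $\lambda\to\infty$, we have $\lambda^{-1/4}\Psi(\lambda f)\to f^{1/4}$, so $f^{1/4}\in\mathcal C$.

Let $q\to\infty$ through powers of $4$. Since $\frac12\min\{s,s^{1/4}\}\le\Psi(s)\le\min\{s,s^{1/4}\}$,

$$
\Psi(f^q)^{1/q}\to\min\{f,f^{1/4}\},\qquad(f^q+\tilde f^q)^{1/q}\to\max\{f,\tilde f\}.
$$

Iterating the first operation gives $\min\{f,1\}\in\mathcal C$. Hence, for $\hat a\in Q$,

$$
\chi_{\hat a}(a)=\frac1d\sum_{l=1}^d\min\{a_l/\hat a_l,1\}
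$$

belongs to $\mathcal C$. This function equals $1$ for $a\ge\hat a$. It is at most $1-\beta/(2d)$ if $a_l\le\hat a_l-\beta$ for some $l$.

Now let $f\ge0$ be any continuous nondecreasing function. Let $\hat a$ run through a uniform grid of mesh $\beta$ containing the vertices of $Q$. The function $\max_{\hat a}f(\hat a)\chi_{\hat a}^q$ lies in $\mathcal C$. Its distance from $f$ is at most

$$
\sup_{|a-a'|_\infty\le\beta}|f(a)-f(a')|+\|f\|_\infty\big(1-\beta/(2d)\big)^q .
$$

Let first $q\to\infty$ and then $\beta\to0$. □

## 6. Proof of Theorem 4.1

We keep the notation of Section 5.1. Suppose that $w\in V^\infty$ solves

$$
b[w,v]-\int\mathcal K(Dw)v=\int_{\Omega_{\rm s}}hv-\langle G(qE),v\rangle-\int_{\Gamma_0}qy^4v\qquad\forall v\in H^1(\Omega),\tag{6.1}
$$

where $|h|\le u$, and $|q|\le1$ on $\Gamma_{\rm r}\cup\Gamma_0$. We first show that $|w|\le Cy$.

**(i) Reduction to the wall.** Put $V=\mathcal K(Dw+qE)$. Then $w=BV+w_0$, where

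$$
b[w_0,v]=\int_{\Omega_{\rm s}}hv-\int qEv-\int_{\Gamma_0}qy^4v .
$$

Comparison with (5.1) gives $|w_0|\le y$. With $f=Dw_0+qE$, we obtain

$$
V=\mathcal K(MV+f),\qquad|f|\le5E.\tag{6.2}
$$

Since $BH\le y$, it suffices to prove $|V|\le CH$.

**(ii) The heat balance.** We integrate (6.2) and use (3.4) together with $\int Dw_0=b[w_0,\varphi]$. This gives

$$
\int\psi V=\int f=\int_{\Omega_{\rm s}}h\varphi+\int qE\psi-\int_{\Gamma_0}qy^4\varphi .
$$

Next, $b[y,\varphi]=\int Dy=\int(H+3E)$. Therefore (5.1) with $v=\varphi$ becomes

$$
\int_{\Omega_{\rm s}}u\varphi+\int_{\Gamma_0}(3y^4+\vartheta^4)\varphi=\int(H+3E)\psi .
$$

Combining the two identities with Lemma 5.2, we find

$$
\Big|\int\psi V\Big|\le\int(H+4E)\psi\le C\int\psi .\tag{6.3}
$$

**(iii) Splitting of the kernel.** Let $\mathcal K'$ have the kernel $k-c_0\ge0$. Its norm in $L^1$ is $1-c_0\mu(\Gamma_{\rm r})<1$. Hence $\mathcal R=\sum_{i\ge0}(\mathcal K'M)^i$ is a positive operator in $L^1$ of norm at most $C$.

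Every partial sum $W$ of $\mathcal RH$ is bounded and satisfies $W\le H+\mathcal KMW$ and $\|W\|_1\le C$. By Lemma 5.1, $\mathcal RH\le CH$. It follows that

$$
|\mathcal R\mathcal K'f|\le CH,\qquad1\le\mathcal R1\le CH.
$$

With the number $\lambda=c_0\int V$, equation (6.2) reads $V=\mathcal K'(MV+f)+\lambda$. Thus

$$
V=\mathcal R\mathcal K'f+\lambda\,\mathcal R1 .
$$

Multiply by $\psi$ and integrate. By (6.3) and Lemma 5.2,

$$
|\lambda|\int\psi\le\Big|\int\psi V\Big|+C\int\psi H\le C\int\psi .
$$

Since $\int\psi>0$, we have $|\lambda|\le C$. Hence $|V|\le CH$ and $|w|\le Cy$.

**(iv) The derivatives of $S$.** The function $S'(u)h$ solves (6.1) with $q=0$, which settles $m=1$.

For $m\ge2$, apply $\partial=\partial_{t_1}\cdots\partial_{t_m}$ at $t=0$ to the equation for $S(u+\sum_it_ih_i)$. The difference $\partial(y^4)-4y^3\partial y$ is a sum of products of four factors, each equal to $y$ or to a derivative of order less than $m$. By induction, it is bounded by $C_m'y^4$. So $\partial y/C_m'$ solves (6.1) with $h=0$, and the estimate of order $m$ follows.

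Finally, integrating $\lambda\frac{\rm d}{{\rm d}\lambda}S(\lambda u)\le C_1S(\lambda u)$ gives (4.1). □

## 7. Proof of Theorem 4.2

By Lemma 5.5, there are a circuit, nodes $i_1,\dots,i_n$ and moderate factors $\lambda_l$ such that, for large $\Lambda$,

$$
\max_{a\in Q}\big|(\vartheta+\lambda_lt_{i_l}(a))_{l=1}^n-f(a)\big|\le\gamma/2 .\tag{7.1}
$$

We build this circuit into the solid. For a large number $L$, put

$$
\eta=\Lambda^{-L},\qquad\Theta=\eta^{-1/5},\qquad\varsigma=\eta^{1/40}.
$$

Radiative coefficients will be scaled by $\eta$, temperatures by $\Theta$, conductances by $\eta\Theta^3$ and powers by $\eta\Theta^4=\eta^{1/5}$. With this choice of $\Theta$, radiation dominates conduction through the gas, while the total power tends to zero.

We write $X=O_*(Y)$ if $|X|\le\Lambda^mY$ for all large $\Lambda$, uniformly in $a$, with $m$ *independent of $L$*. The threshold for $\Lambda$ may depend on $L$.

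**(i) The radiative links.** For $P,P'\subset\Gamma_{\rm r}$, let $[P,P']=\int_P\int_{P'}k$. By (3.1), $\langle G1_P,1_P\rangle=[P,P^c]\le\mu(P)$. If $P$ and $P'$ are disjoint, then $\langle G1_P,1_{P'}\rangle=-[P,P']$.

At a singular point, $[P_\rho^+,P_\rho^-]$ and $[P_\rho^+,(P_\rho^+)^c]$ are continuous in $\rho$. By (3.3), they lie between $\rho^{2+o(1)}$ and $C\rho^2$. If $r$ is moderate and $L$ is large, either of them can therefore be made equal to $\eta r$, and then

$$
\rho^2=\eta r\,\Lambda^{o(1)} .\tag{7.2}
$$

Reserve distinct singular points, independent of $\Lambda$ and $L$, for all pairs $\{i,j\}\subset\{0,\dots,N\}$ with $r_{ij}\ne0$. For such a pair with $i,j\ge1$, choose $\rho$ with $[P^+_\rho,P^-_\rho]=\eta r_{ij}$. Assign one of the two discs to $i$ and the other to $j$.

Let $\ell_i\ge0$ be the sum of $[P,P^c]-\eta r_{ij}$ over the discs $P$ assigned to $i$ in this way. By (7.2) and (5.9),

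$$
\ell_i\le\eta\Lambda^{o(1)}\sum_{j\ge1}r_{ij}\le\eta r_{i0}/2 .
$$

If $r_{i0}\neq0$, assign to $i$ one more disc $P$, at the point reserved for $\{i,0\}$, with $[P,P^c]=\eta r_{i0}-\ell_i$.

Let $P_i$ be the union of the discs of $i$, which may be empty. All radii are $O_*(\eta^{1/2})$. By Lemma 3.1, discs at different points satisfy $[P,P']=O_*(\eta^2)$. Hence, for $i,j\ge1$,

$$
\langle G1_{P_j},1_{P_i}\rangle=O_*(\eta^2)+\begin{cases}-\eta r_{ij},&j\ne i,\\ \eta\sum_{j'=0}^Nr_{ij'},&j=i.\end{cases}\tag{7.3}
$$

Surround each disc by the concentric disc whose radius is larger by the factor $1+\varsigma$. The union $Z$ of the resulting annuli satisfies $\mu(Z)=O_*(\varsigma\eta)$.

**(ii) The conductivity and the heaters.** Add sensor nodes $N+l$, $1\le l\le n$, whose only nonzero coefficients are

$$
c_{N+l,0}=1,\qquad c_{N+l,i_l}=\lambda_l/\Theta .
$$

Each node $i$ is represented by a *block*, that is, a connected Lipschitz domain $U_i\subset\Omega_{\rm s}$. The blocks have disjoint closures. Each pair with $c_{ij}\ne0$ is represented by a *wire*. This is a thin circular tube about a smooth arc, straight near its ends, which ends orthogonally on flat faces of $U_i$ and $U_j$. The closed wires are pairwise disjoint and meet the blocks only at their ends. We arrange these sets as follows.

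- The block $U_{N+l}$ is the interior of $O_l$.
- For $1\le i\le N$, the block $U_i$ is a small cube, joined by thin rods to thin layers vertically beneath the discs of $i$. Thus $\overline U_i\cap\Gamma_{\rm r}=P_i$.
- The wires between these blocks follow disjoint arcs in $\Omega_{\rm s}$, which is possible in three dimensions.
- The block $U_0$ is obtained from $\Omega_{\rm s}$ by removing a slight thickening of all the preceding sets. The thickening avoids $\Gamma_0$, and next to the wall it lies vertically beneath the enlarged discs. The wires to $U_0$ run straight across the gap.

The set $U_0$ is connected, because only separated cubes, thin tubes and thin boundary layers have been removed. Its boundary contains $\Gamma_0$ and the part of $\Gamma_{\rm r}$ outside the enlarged discs.

On a wire of length $\ell$ and cross-sectional area $A$, use the arc length $s$ and coordinates $\xi$ in a parallel normal frame. These coordinates are orthogonal, with volume element $J\,{\rm d}s\,{\rm d}\xi$ and $|\nabla s|=1/J$. On this wire we set $\kappa_{\rm s}=\eta\Theta^3c_{ij}\ell J/A$. If $[y]$ denotes the mean of $y$ over the end $s=\ell$ minus its mean over the end $s=0$, then

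$$
\int_{\rm wire}\kappa\nabla y\cdot\nabla(s/\ell)=\eta\Theta^3c_{ij}[y],\qquad\int_{\rm wire}\kappa|\nabla y|^2\ge\eta\Theta^3c_{ij}[y]^2 .\tag{7.4}
$$

For a small $\zeta>0$, put $\kappa_{\rm s}=1/\zeta$ on the blocks and $\kappa_{\rm s}=\zeta$ on the remaining gap. Choose balls $U_i'\Subset U_i$ and define

$$
u_l=\eta\Theta^4\sum_{i=1}^Np_{il}\,1_{U_i'}/|U_i'|,\qquad1\le l\le d.
$$

The total power of these heaters is $O_*(\eta^{1/5})$.

**(iii) The limit of high contrast.** Fix $\Lambda$, and consider any sequence $\zeta\to0$ together with points $a_\zeta\to a$ in $Q$. Let $y$ be the corresponding states. Testing (3.5) with $y-\vartheta$ gives

$$
\int_\Omega\kappa|\nabla y|^2+4\vartheta^3\int_{\Gamma_0}(y-\vartheta)^2\le\int_{\Omega_{\rm s}}u(y-\vartheta).\tag{7.5}
$$

Every other block is wired to $U_0$, and $U_0$ borders $\Gamma_0$. By (7.4) and Poincaré's inequality on the blocks, both sides of (7.5) stay bounded as $\zeta\to0$. Along a subsequence, $y$ therefore converges in $H^1(U_i)$ to a constant $\Theta\hat t_i\ge\vartheta$ for each $i$.

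The test function $1$ gives $\mu(\Gamma_0)(\Theta^4\hat t_0^4-\vartheta^4)=\eta\Theta^4\sum_ip_i(a)$. Hence

$$
\Theta\hat t_0=\vartheta+O_*(\eta^{1/5}).\tag{7.6}
$$

Since $\eta\Theta^5=1$, estimates (7.4) and (7.5) yield

$$
\sum_{i\ge1}c_{i0}(\hat t_i-\hat t_0)^2\le\limsup\int_\Omega\kappa|\nabla y|^2\le\sum_{i=1}^Np_i(a)\hat t_i .
$$

Thus all $\hat t_i$ are $O_*(1)$. In $U_i$ we have $-\Delta y=\zeta u$, so the convergence is uniform on $U_i'$. With (3.6), we obtain

$$
\limsup\int_\Omega\kappa|\nabla y|^2=O_*(1),\qquad\limsup\|y\|_{L^\infty(\Omega)}=O_*(\Theta).\tag{7.7}
$$

These bounds do not depend on the shapes of the blocks and wires.

**(iv) The circuit equations.** For $i\ge1$, we define a Lipschitz function $v_i$ with values in $[0,1]$, independent of $\zeta$. It equals $1$ on $U_i$ and $0$ on the other blocks, and it is affine in $s$ on every wire.

On $\overline\Omega_{\rm g}$, it is a sum of cutoff functions, one for each disc of $i$. Each cutoff is a product of a function of $x'$ and a function of $x_3$. It equals $1$ on the disc and vanishes on the wall outside the enlarged disc. Its support has diameter at most $C\rho$, and its gradient is at most $C/(\varsigma\rho)$. In the gap, we take any Lipschitz extension. Then

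$$
\|\nabla v_i\|_{L^2(\Omega_{\rm g})}=O_*(\eta^{1/4}/\varsigma)=O_*(\eta\Theta^4\varsigma).\tag{7.8}
$$

Insert $v_i$ into (3.5) and let $\zeta\to0$. The blocks and $\Gamma_0$ contribute nothing to the left side. The gap contributes $O(\zeta^{1/2})$ for fixed $\Lambda$. By (7.4), the contribution of the wires tends to $\eta\Theta^4\sum_jc_{ij}(\hat t_i-\hat t_j)$. By (7.7) and (7.8), that of the gas is $O_*(\eta\Theta^4\varsigma)$ in the limit.

On $\Gamma_{\rm r}\setminus Z$, we have $v_i=1_{P_i}$ and

$$
y^4\to\Theta^4\Big(\hat t_0^4+\sum_{j=1}^N(\hat t_j^4-\hat t_0^4)1_{P_j}\Big)\quad\text{in }L^1 .
$$

By (7.7) and the bound after (3.1), the annuli change $\langle Gy^4,v_i\rangle$ by $O_*(\Theta^4\mu(Z))$. Using $G1=0$ and (7.3), we see that every limit point of this term equals

$$
\eta\Theta^4\Big(\sum_jr_{ij}(\hat t_i^4-\hat t_j^4)+O_*(\varsigma)\Big).
$$

Divide the resulting identity by $\eta\Theta^4$. Both $\hat t_0$ and the couplings $\lambda_l/\Theta$ are $O_*(\eta^{1/5})$. Therefore

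$$
\Phi_i(\hat t_1,\dots,\hat t_N)=p_i(a)+O_*(\varsigma),\qquad1\le i\le N .
$$

By (5.8), $\hat t_i=t_i(a)+O_*(\varsigma)$ for these nodes.

**(v) The sensors.** The function $v_{N+l}$ vanishes on $\overline\Omega_{\rm g}$. The equation of a sensor node thus holds without error:

$$
\hat t_{N+l}-\hat t_0+\frac{\lambda_l}\Theta(\hat t_{N+l}-\hat t_{i_l})=0 .
$$

Together with (7.6), this gives

$$
\lim F_l(a_\zeta)=\Theta\hat t_{N+l}=\Theta\hat t_0+\frac{\lambda_l(\hat t_{i_l}-\hat t_0)}{1+\lambda_l/\Theta}=\vartheta+\lambda_lt_{i_l}(a)+O_*(\varsigma).
$$

The error is at most $\Lambda^{m-L/40}$, with $m$ independent of $L$. Choose $L$ so large that this error and the total power tend to zero as $\Lambda\to\infty$. Then fix $\Lambda$ so large that (7.1) holds, the error vector has length at most $\gamma/4$, and the total power is at most $\gamma$.

Every sequence $\zeta\to0$, $a_\zeta\in Q$, now has a subsequence along which $\limsup|F(a_\zeta)-f(a_\zeta)|\le3\gamma/4$. Hence $\max_Q|F-f|\le\gamma$ for all sufficiently small $\zeta$. □

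**Remark 7.1.** The construction uses arbitrarily large contrasts in $\kappa_{\rm s}$ and arbitrarily high temperatures away from the sensors. Theorem 4.1 permits both, so the difference between the two theorems is due to the wall. Our two classes of walls are not claimed to be exhaustive. In particular, we do not decide the case of general smooth nonconvex walls with $\varepsilon\equiv1$. Theorems 4.1 and 4.2 concern the state equation of [9] itself, whereas Theorem 4.3 is proved for (P) and not for the distributed gradient-tracking objective used there.
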